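\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\begin{document}

\title{Worst-case errors and longer convergence horizons\\ for Carleman linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the degree-$D$ Carleman truncation of a real polynomial differential
equation of degree $p$ with an equilibrium at the origin, for linear
observables. Boreale and Collodi bounded its error in terms of the logarithmic
norm $\mu$ of the linear part, the size $C$ of the nonlinear coefficients and
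an a priori bound $R$ on the trajectory, all in the sup norm. Under the same
hypotheses we prove a bound that never exceeds theirs. When the nonlinear terms
have a single degree, we determine the worst-case error for every $D$ and every
time: exactly if $|\mu|\ge CR^{p-1}$, and up to a factor independent of $D$
otherwise. For arbitrary nonlinear terms we give an explicit convergence
horizon. For fixed $p$, $C$ and $\mu>0$, as $R\to0$, this horizon is optimal up
to an additive $O(R^2)$. In that limit it is $2(p-1)$ times the horizon of
Boreale and Collodi, and twice that of the classical majorant method. On their
Van der Pol benchmark the certified horizon grows from $0.561$ to $1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reachability algorithm must enclose every trajectory of a system over a given
time interval. This is much easier for linear systems than for nonlinear ones.
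Carleman linearization~\cite{Carleman,KS} connects the two cases: the monomials
in the state of a polynomial system obey an infinite linear system, and keeping
those of degree at most $D$ gives a finite linear model. Such models are used in
reachability analysis~\cite{FS} and in quantum algorithms for nonlinear
equations~\cite{Liu,Costa}. Both uses need a certified error bound, and a time
horizon on which that bound tends to zero as $D$ grows.

The bounds of Forets and Pouly~\cite[Th.~4.2]{FP} and of Boreale and
Collodi~\cite[Th.~2]{BC} need no stability assumption. The latter depends on the
degree $p$ of the vector field, the logarithmic norm $\mu$ of its linear part, a
norm $C$ of its nonlinear coefficients, and an a priori bound $R$ on the
trajectory. We ask how much can be deduced from this information. As
in~\cite{BC}, the system is real, the origin is an equilibrium, the observable
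is linear, and the norm is the sup norm.

Both of these analyses let the linear part amplify the state by $e^{\mu t}$. But
a trajectory that stays in a small ball receives only a small nonlinear forcing,
and a small forcing cannot cancel a large linear response. So the a priori bound
also restricts the solution of the \emph{linearized} equation. We feed this
restriction into a majorant argument, and show by extremal examples that in
several regimes nothing more can be extracted from $R$. The results are as
follows.

\begin{itemize}
\item For every such system we give a finite-degree bound that is at most the
bound of~\cite{BC}, for all $D$ and $t$ (Theorem~\ref{thm:finite}).

\item Using only $p,\mu,C,R$, we give a geometric rate and a horizon $T^*$ that
are never worse than those of~\cite{BC} (Theorem~\ref{thm:geom}).

\item For nonlinear terms of a single degree, we find the worst-case error for
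all $D$ and $t$: exactly if $|\mu|\ge CR^{p-1}$, and up to a factor independent
of $D$ otherwise (Theorem~\ref{thm:exact}). This class contains all quadratic
systems and both benchmarks of~\cite{BC}. Its worst-case rate and horizon are
thereby determined for all parameter values.

\item For mixed degrees, $T^*$ is the optimal horizon if $R\ge1$ or
$\mu\le(-1)^pCR^{p-1}$ (Theorem~\ref{thm:horizon}). For fixed $p,C$ and $\mu>0$,
as $R\to0$, the optimal horizon is
\[
T^*+O(R^2)=\frac2\mu\log\frac1R+O(1),
\quad\text{whereas~\cite{BC} gives}\quad
\frac1{(p-1)\mu}\log\frac1R+O(1).
\]
For a single degree the coefficient $2/\mu$ becomes $p/\mu$
(Corollary~\ref{cor:small}).
\end{itemize}

\paragraph*{Related Work.}
The closest results are those of~\cite{BC,FP}. Forets and Pouly also use
generating functions, for the Taylor series in time, to get a bound that needs
no $R$~\cite[Th.~4.3]{FP}. Amini, Zheng, Sun and Motee~\cite{AZSM} treat
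analytic vector fields. Bounds valid for all times are known for dissipative
systems~\cite{Liu,Costa}, and dissipativity has been relaxed to stability or
nonresonance conditions~\cite{WWL,Jennings,Das}. Our main gain concerns $\mu>0$,
with no condition on the spectrum. Other work changes the scheme, by moving the
expansion point~\cite{NJ,Pivot} or by analytic continuation~\cite{Zhu}. Our
upper and lower bounds concern the standard truncation only.

Several of our tools are known. The truncation is the Taylor polynomial of the
solution in the amplitude of the initial state; see Das, Pandita, Varetto and
Wang~\cite[Lemma~23]{Das} for quadratic systems. Bounding such expansions by a
scalar equation is Cauchy's method of majorants. H\'elie and Laroche~\cite{HL}
apply it to Volterra series, and it is applied to Carleman truncations
in~\cite{Das} and, for maps, in~\cite{WuLi}. Our error identity is an instance
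of the Alekseev--Gr\"obner formula~\cite[Sect.~I.14]{HNW}. One lower bound
combines the linear chain trick~\cite{MacDonald} with an averaging argument in
the style of Kaplan~\cite{Kaplan}. To our knowledge, the use of $R$ to control
the linear response, the resulting longer horizons, and the systems showing
their optimality are new.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prel} recalls the truncation. Section~\ref{sec:main} states the
results and outlines the arguments. Section~\ref{sec:exp} revisits the
benchmarks of~\cite{BC}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:concl} lists what remains open.

\section{Carleman Linearization}\label{sec:prel}

Let $f:\R^n\to\R^n$ be a polynomial vector field with flow $\phi_t$. Write
$x(t)=\phi_t(x_0)$ for the solution of $\dot x=f(x)$, $x(0)=x_0$. Fix $D\ge1$,
and let $\alpha(x)$ list the monomials of degrees $1,\dots,D$, beginning with
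$x_1,\dots,x_n$. Along solutions,
\begin{equation}\label{eq:lift}
\frac{d}{dt}\alpha(x)=A\alpha(x)+B\psi(x),
\end{equation}
where $A,B$ are constant matrices and $\psi$ lists finitely many monomials of
degree greater than $D$. The \emph{truncation of degree $D$} drops the last
term, and its solution is $e^{At}\alpha(x_0)$. Let $x_D(t)$ consist of the first
$n$ entries of this solution. For an observable $v^Tx$ with $v\in\R^n$, put
\[
e_D(t):=x(t)-x_D(t),\qquad \epsilon_D(t):=|v^Te_D(t)|.
\]
When $v$ multiplies a matrix indexed by monomials, it is padded with zeros.

\section{Statement and Overview of the Main Results}\label{sec:main}

\subsection{Notation and set up}

We write $\|\cdot\|$ for the sup norm and its induced matrix norm, $\one$ for
the all-ones vector, and $[\lambda^m]$ for the coefficient of $\lambda^m$. A
prime on a map denotes its Jacobian. Moduli, minima and inequalities of vectors
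and matrices are entrywise. Our hypotheses are those of~\cite{BC}: for some
$T,R>0$,
\begin{equation}\label{eq:hyp}
p:=\deg f\ge2,\qquad f(0)=0,\qquad \|x(t)\|\le R\quad(0\le t\le T).
\end{equation}
Write $f(x)=F_1x+f_{\ge2}(x)$ and $f_{\ge2}=f_2+\dots+f_p$, with $f_k$
homogeneous of degree $k$. Let $c_{i\beta}$ be the coefficient of $x^\beta$ in
the $i$-th component of $f_{\ge2}$. Set $h:=p-1$ and
\[
\mu:=\max_i\Big((F_1)_{ii}+\sum_{j\ne i}|(F_1)_{ij}|\Big),\qquad
C:=\max_i\sum_\beta|c_{i\beta}|,\qquad
c_k:=\max_i\sum_{|\beta|=k}|c_{i\beta}|.
\]
In~\cite{BC}, $\mu$ and $C$ are called $\mu_1$ and $C_2$. Recall that
$\|e^{F_1s}\|\le e^{\mu s}$ for $s\ge0$. We say that the nonlinearity has a
\emph{single degree} if $f_{\ge2}=f_p$.

\paragraph{The bound of Boreale and Collodi.}
Put
\[
k_D:=\lceil D/h\rceil-1,\qquad P_j:=\prod_{r=0}^{j-1}(1+rh),\qquad
\Theta(t):=\int_0^t\max(e^{\mu s},e^{h\mu s})\,ds,
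\]
and $R_+:=\max(R,1)$, $\rho(t):=hC\Theta(t)$. Theorem~2 of~\cite{BC} states that
under~\eqref{eq:hyp}, for $t\le T$,
\[
\epsilon_D(t)\le\BC_D(t):=\|v\|_1DCR^{D+1}R_+^{h-1}
\sum_{j=k_D}^{D-1}P_jC^j\frac{\Theta(t)^{j+1}}{(j+1)!}.
\]
Since $h^{j-1}(j-1)!\le P_j\le h^jj!$ for $j\ge1$, its rate for $v\neq0$ is
\[
\gamma_{\BC}(t):=\lim_{D\to\infty}\BC_D(t)^{1/D}=R\max\big(\rho(t),\rho(t)^{1/h}\big).
\]
Its horizon is $T_{\BC}:=\sup\{t:\gamma_{\BC}(t)<1\}$.

\paragraph{The scalar majorant.}
A \emph{gauge} $\kappa$ is one of the two functions
\[
c(y):=\sum_{k=2}^pc_ky^k,\qquad \bar c(y):=C\max(y^2,y^p).
\]
Both satisfy $\sum_\beta|c_{i\beta}|y^{|\beta|}\le\kappa(y)$ for all $i$ and
$y\ge0$. The second uses only the data of~\cite{BC}. Given a gauge, define
\[
\delta:=\max\big(\mu R-\kappa(R),0\big),\qquad
a(t):=Re^{\mu t}-\delta\int_0^te^{\mu s}\,ds,
\]
and let $Y(t,\lambda)$ solve
\begin{equation}\label{eq:Y}
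\partial_tY=\mu Y+\kappa(Y)-\lambda\delta,\qquad Y(0,\lambda)=\lambda R.
\end{equation}
Equivalently,
\begin{equation}\label{eq:Yint}
Y(t,\lambda)=\lambda a(t)+\int_0^te^{\mu(t-s)}\kappa(Y(s,\lambda))\,ds.
\end{equation}
Without the term $-\lambda\delta$, equation~\eqref{eq:Y} is the \emph{classical
majorant}. For real $\Lambda>0$, let $[0,\tau(\Lambda))$ be the maximal forward
interval of existence of $Y(\cdot,\Lambda)$. Our horizon and rate are
\[
T^*:=\tau(1),\qquad \gamma(t):=\inf\{1/\Lambda:\tau(\Lambda)>t\}.
\]

For the gauge $c$, the solution is a power series $Y=\sum_{m\ge1}Y_m(t)\lambda^m$
near $\lambda=0$, and \eqref{eq:Yint} gives its coefficients recursively. With
$S_k(\lambda):=\lambda+\dots+\lambda^{k-1}$, define
\begin{equation}\label{eq:E}
\begin{aligned}
Z(t,\lambda)&:=\exp\Big(\mu t+\int_0^tc'(Y(s,\lambda))\,ds\Big),\\
E_D(t)&:=[\lambda^D]\ \sum_{k=2}^pc_kR^kS_k(\lambda)\int_0^tZ(s,\lambda)\,ds.
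\end{aligned}
\end{equation}
Only $Y_1,\dots,Y_{D-1}$ enter $E_D(t)$. So $E_D(t)$ is finite for all $t$, and
its computation does not depend on $n$.

\paragraph{An entrywise version.}
Different components of $f$ may be largest in different degrees. To account for
this, let $\hat f=\hat F_1x+\hat f_{\ge2}$ be obtained from $f$ by taking the
modulus of every coefficient except the diagonal entries of $F_1$. It has the
same $p,\mu,C,c_k$ as $f$. With $a$ taken for the gauge $c$, let
$\hat a(t):=\min(Re^{\hat F_1t}\one,\,a(t)\one)$. Define a vector series $\hat Y$
without constant term and a matrix series $\hat Z$ by
\begin{equation}\label{eq:hat}
\begin{aligned}
\hat Y(t)&=\lambda\hat a(t)+\int_0^te^{\hat F_1(t-s)}\hat f_{\ge2}(\hat Y(s))\,ds,\\
\hat Z(t)&=e^{\hat F_1t}+\int_0^te^{\hat F_1(t-s)}\hat f'_{\ge2}(\hat Y(s))\hat Z(s)\,ds,
\end{aligned}
\end{equation}
and put
\[
\hat E_D(t):=[\lambda^D]\ \sum_{k=2}^pS_k(\lambda)\int_0^t|v|^T\hat Z(s)\hat f_k(R\one)\,ds.
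\]

\subsection{Statement of the results}

The first two theorems are upper bounds. The next two concern their optimality.

\begin{theorem}[General bound]\label{thm:finite}
Assume~\eqref{eq:hyp} and use the gauge $c$. For all $D\ge1$ and $t\in[0,T]$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\epsilon_D(t)\le\hat E_D(t)\le\min\big(\|v\|_1E_D(t),\,\BC_D(t)\big)$.
\item If $\sum_kc_k=C$, in particular for a single degree, then also
$\|v\|_1E_D(t)\le\BC_D(t)$.
\item $\epsilon_D(t)\le\|v\|_1\sum_{m>D}Y_m(t)$, where the sum may be infinite.
\end{enumerate}
\end{theorem}

\begin{theorem}[Geometric convergence]\label{thm:geom}
Assume~\eqref{eq:hyp} and let $\kappa$ be either gauge.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu R+\kappa(R)\le0$, then $T^*=\infty$. Otherwise
\begin{equation}\label{eq:Tstar}
T^*=\int_R^\infty\frac{dy}{\mu y+\kappa(y)-\delta}.
\end{equation}
Moreover, $\gamma(t)<1$ for $t<T^*$ and $\gamma(t)>1$ for $t>T^*$.
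\item If $T<T^*$ and $1<\Lambda<1/\gamma(T)$, then $Y(\cdot,\Lambda)$ is bounded
on $[0,T]$ and
\[
\epsilon_D(t)\le\|v\|_1\,Y(t,\Lambda)\,\Lambda^{-D-1}\qquad(D\ge1,\ 0\le t\le T).
\]
\item For $\kappa=\bar c$ and $t>0$ we have $\gamma(t)\le\gamma_{\BC}(t)$. The
inequality is strict if $\delta>0$. It is also strict if $p\ge3$ and either
$\mu<0$ or $\rho(t)>1$.
\end{enumerate}
\end{theorem}

Now fix $p\ge2$, $\mu\in\R$ and $C,R>0$. Call $(f,x_0)$ \emph{admissible on
$[0,T]$} if it satisfies~\eqref{eq:hyp} and has these values of $p,\mu,C$. The
dimension $n$ is arbitrary. Put
\[
\sigma:=CR^h,\qquad q(t):=h\sigma\int_0^te^{h\mu s}\,ds,\qquad
b_j:=\frac{P_j}{h^jj!}=[z^j](1-z)^{-1/h}.
\]

\begin{theorem}[Worst-case error for a single degree]\label{thm:exact}
Let $\epsilon_D^*(t)$ be the supremum of $\epsilon_D(t)$ over $\|v\|_1=1$ and
all pairs admissible on $[0,t]$ whose nonlinearity has a single degree. Use the
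gauge $c(y)=Cy^p$. For all $D\ge1$ and $t>0$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mu\ge\sigma$, then $\epsilon_D^*(t)=E_D(t)$.
\item If $\mu\le-\sigma$, then
$\epsilon_D^*(t)=\sum_{m>D}Y_m(t)=Re^{\mu t}\sum_{j>k_D}b_jq(t)^j$.
\item If $|\mu|<\sigma$, then $E_D(t)/K(t)\le\epsilon_D^*(t)\le E_D(t)$, where
\[
K(t):=(1+q(t))\max(e^{-\mu t},e^{-h\mu t}).
\]
\end{enumerate}
In each case the lower bound comes from one pair with $n\le2$, which is
independent of $D$ and $t$ and admissible on every interval. For this pair,
$\limsup_D\epsilon_D(t)^{1/D}=\gamma(t)$.
\end{theorem}

The \emph{optimal horizon} $\Topt$ is the supremum of those $T$ such that
$\sup_{t\le T}\|e_D(t)\|\to0$ as $D\to\infty$ for every pair admissible on
$[0,T]$. Here mixed degrees are allowed.

\begin{theorem}[Optimal horizon for mixed degrees]\label{thm:horizon}
Use the gauge $\bar c$. Then $\Topt\ge T^*$, and:
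\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Topt=T^*$ if $p=2$, or $R\ge1$, or $\mu\le(-1)^pCR^{p-1}$.
\item If $R<1$ and $\mu\ge CR$, then
$\displaystyle\Topt\le T^*+\frac{2R^2}{(2p-1)(1-R^p)C}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Small trajectory bounds]\label{cor:small}
Fix $p$, $C$ and $\mu>0$, and let $R\to0$. With the gauge $\bar c$,
\[
\Topt=T^*+O(R^2)=\frac2\mu\log\frac1R+O(1),\qquad \frac{T^*}{T_{\BC}}\to2(p-1).
\]
Among systems with a single degree, the optimal horizon is
$\frac p\mu\log\frac1R+O(1)$. For either gauge, the classical majorant started
at $R$ blows up at time $\frac1\mu\log\frac1R+O(1)$.
\end{corollary}

\begin{remark}[Quadratic systems]
Let $p=2$. Then $\BC_D(t)=\|v\|_1R\,q(t)^D$ is the bound
of~\cite[Th.~4.2]{FP}. If $\mu\le\sigma$, it equals $\|v\|_1E_D(t)$, and its rate
is optimal by Theorem~\ref{thm:exact}. If $\mu>\sigma$, it is too large by a
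factor exponential in $D$. In that case the optimal horizon is not
$\mu^{-1}\log(1+\mu/\sigma)$ but, by~\eqref{eq:Tstar},
\[
\frac1\Delta\log\frac{\mu+2\sigma+\Delta}{\mu+2\sigma-\Delta},\qquad
\Delta:=\sqrt{\mu^2+4\sigma(\mu-\sigma)}.
\]
For $\mu=C=1$ and $R=0.01$, these two times are about $4.62$ and $8.39$.
\end{remark}

\subsection{Proof overview}

\begin{enumerate}
\item \textbf{One identity for all degrees.} Scale the initial state by
$\lambda$. The errors $e_D(t)$ are the Taylor coefficients of
$(\lambda x(t)-\phi_t(\lambda x_0))/(1-\lambda)$. This function is an integral
involving the Jacobians $\phi_s'(\lambda x(t-s))$.

\item \textbf{The linear response.} The trajectory from $x(t-s)$ stays in the
ball of radius $R$ for a further time $s$. Hence its linearization is bounded by
the function $a$. For $\mu>0$ and small $R$, the growing part of $a(s)$ has size
$\kappa(R)e^{\mu s}/\mu$ instead of $Re^{\mu s}$.

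\item \textbf{Majorants.} All higher Taylor coefficients are generated from the
linear response, so they inherit this gain. This gives
Theorems~\ref{thm:finite} and~\ref{thm:geom}.

\item \textbf{Extremal systems.} A planar system started at an equilibrium
reproduces~\eqref{eq:Y}, up to a rotation of $\lambda$. For mixed degrees the
worst case should be quadratic first and of degree $p$ later. We imitate this
switch autonomously by passing the state along a chain, which leaves the
logarithmic norm unchanged.
\end{enumerate}

\section{Examples and comparison}\label{sec:exp}

We use the two benchmarks of~\cite{BC}, both with $x_0=(1/2,0)^T$ and observable
$x_1$. Figures for the bounds of~\cite{BC,FP} are quoted from~\cite{BC}. The
others are evaluations of the formulas displayed below.

\subsection{Example 1: Van der Pol system}

For $\dot x_1=x_1-x_2-x_1^3/3$, $\dot x_2=x_1$, we have $\mu=2$ and
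$c(y)=y^3/3$.

We first check that $R=0.81$ is valid on $[0,1]$. Let $\eta:=R-R^3/3<0.633$.
While $0\le x_1\le R$,
\[
\frac d{dt}\big(x_1^2+(x_2-\eta)^2\big)=2x_1\big(x_1-x_1^3/3-\eta\big)\le0,
\]
so $x_1^2\le1/4+\eta^2<R^2$. During the same period $0\le x_2\le Rt$ and
$\dot x_1\ge-x_2$, so $x_1\ge1/2-Rt^2/2$, which is positive for $t\le1$. Thus
$x_1$ stays in $(0,R)$ and $x_2$ in $[0,R]$ on $[0,1]$.

Formula~\eqref{eq:Tstar} with $y=R+w$ gives the elementary integral
\[
T^*=\int_0^\infty\frac{3\,dw}{6w+(0.81+w)^3+0.81^3}\approx1.034.
\]
So the truncations converge geometrically on all of $[0,1]$. The classical
majorant blows up at $\frac14\log25\approx0.805$, even if it is started at
$\|x_0\|=1/2$ instead of $R$. Table~\ref{tab:vdp} collects the horizons.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
\cite{BC} & \cite[Th.~4.2]{FP} & \cite[Th.~4.3]{FP} & Classical majorant & Theorem~\ref{thm:geom}\\
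\midrule
$0.561$ & $0.561$ & $0.641$ & $0.805$ & $\mathbf{1}$\\
\bottomrule
\end{tabular}
\caption{Van der Pol system: certified convergence horizons.}\label{tab:vdp}
\end{table}

\subsection{Example 2: Stuart--Landau system}

Consider
\[
\dot x_1=-2x_1-x_2-x_1(x_1^2+x_2^2),\qquad \dot x_2=x_1-2x_2-x_2(x_1^2+x_2^2).
\]
The Euclidean norm decreases, so $R=1/2$ is valid for all times. Here $\mu=-1$,
$C=2$, $\sigma=1/2$ and $q(t)=(1-e^{-2t})/2$. As the $b_j$ decrease,
Theorem~\ref{thm:exact}(ii) gives
\begin{equation}\label{eq:SL}
\epsilon_D(t)\le\frac{e^{-t}\,b_{k_D+1}\,q(t)^{k_D+1}}{2(1-q(t))}\qquad(t\ge0).
\end{equation}
The horizon is infinite, while~\cite{BC} obtains $0.693$. Table~\ref{tab:sl}
compares the bounds for $D=16$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $T=0.2$ & $T=0.4$ & $T=0.5$ & $T=\infty$\\
\midrule
\cite[Th.~2]{BC} & $3.15\cdot10^{-7}$ & $2.38\cdot10^{-4}$ & $2.58\cdot10^{-3}$ & --\\
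Bound~\eqref{eq:SL} & $5.3\cdot10^{-8}$ & $3.1\cdot10^{-6}$ & $8.7\cdot10^{-6}$ & $7.7\cdot10^{-4}$\\
\bottomrule
\end{tabular}
\caption{Stuart--Landau system: upper bounds on $\sup_{t\le T}\epsilon_{16}(t)$.}\label{tab:sl}
\end{table}

\subsection{Discussion}

In the second example $\delta=0$, so the gain is that of the classical majorant.
Convergence for all times is already known for dissipative systems of this
kind~\cite{Liu,Costa}. In the first example the step from $0.805$ to $1$ is due
to the new term $-\lambda\delta$. Our optimality statements concern classes of
systems. A particular system may converge for longer, and more information about
it may give a better certificate.

\section{Proofs}\label{sec:proofs}

Since $f(0)=0$, the map $\phi_s$ is analytic on a complex neighbourhood of the
origin, which can be chosen uniformly for $s$ in a compact interval. For
$\xi\in\R^n$ and small $|\lambda|$ write
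\[
u(s):=\phi_s(\lambda\xi)=\sum_{m\ge1}u_m(s;\xi)\lambda^m,\qquad
J(s):=\phi_s'(\lambda\xi)=\sum_{m\ge0}J_m(s;\xi)\lambda^m.
\]
We omit $\xi$ when $\xi=x_0$. Variation of parameters gives
\begin{equation}\label{eq:uJ}
\begin{aligned}
u(s)&=\lambda e^{F_1s}\xi+\int_0^se^{F_1(s-r)}f_{\ge2}(u(r))\,dr,\\
J(s)&=e^{F_1s}+\int_0^se^{F_1(s-r)}f_{\ge2}'(u(r))J(r)\,dr.
\end{aligned}
\end{equation}
These equations are triangular. The coefficient of $\lambda^m$ in the first
integral involves only $u_1,\dots,u_{m-1}$. In the second it involves only
$u_1,\dots,u_m$ and $J_0,\dots,J_{m-1}$. A subscript $m$ on $Z$, $\hat Y$ or
$\hat Z$ also denotes the coefficient of $\lambda^m$.

\subsection{The generating function of the errors}

\begin{lemma}[Truncation as a Taylor polynomial]\label{lem:taylor}
We have $x_D(t)=\sum_{m=1}^Du_m(t)$. Further, let $\lambda\in\R$ satisfy
$\sum_m|\lambda|^m\sup_{s\le t}\|u_m(s)\|<\infty$. Then the solution from
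$\lambda x_0$ exists on $[0,t]$ and equals $\sum_mu_m(s)\lambda^m$.
\end{lemma}

\begin{proof}
Along $\phi_s(\lambda x_0)$, the last term of~\eqref{eq:lift} is
$O(\lambda^{D+1})$ as $\lambda\to0$. Hence
\[
\alpha(\phi_t(\lambda x_0))=e^{At}\alpha(\lambda x_0)+O(\lambda^{D+1}).
\]
The vector $e^{At}\alpha(\lambda x_0)$ is a polynomial of degree at most $D$ in
$\lambda$, so it is the Taylor polynomial of the left side. Evaluating its first
$n$ entries at $\lambda=1$ gives the first claim. For the second, absolute and
uniform convergence lets us sum the coefficient identities of~\eqref{eq:uJ}. The
sum therefore solves the first integral equation there.
\end{proof}

\begin{lemma}[Error identity]\label{lem:identity}
For $t\le T$ and small $|\lambda|$,
\begin{equation}\label{eq:identity}
\sum_{D\ge1}e_D(t)\lambda^D=\frac{\lambda x(t)-\phi_t(\lambda x_0)}{1-\lambda}
=\sum_{k=2}^pS_k(\lambda)\int_0^t\phi_s'(\lambda x(t-s))\,f_k(x(t-s))\,ds.
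\end{equation}
\end{lemma}

\begin{proof}
Division by $1-\lambda$ forms partial sums of coefficients, so the first
equality follows from Lemma~\ref{lem:taylor}. Since
$\partial_s\phi_s(\xi)=\phi_s'(\xi)f(\xi)$,
\[
\frac d{d\theta}\phi_{t-\theta}(\lambda x(\theta))
=\phi'_{t-\theta}(\lambda x(\theta))\big(\lambda f(x(\theta))-f(\lambda x(\theta))\big).
\]
The last factor is $(1-\lambda)\sum_kS_k(\lambda)f_k(x(\theta))$. Integrate over
$\theta\in[0,t]$ and put $s=t-\theta$.
\end{proof}

\subsection{Linear response and majorants}

\begin{lemma}[Linear response of a bounded trajectory]\label{lem:linear}
For either gauge, $a>0$. If $\theta,s\ge0$ and $\theta+s\le T$, then
$\|e^{F_1s}x(\theta)\|\le a(s)$.
\end{lemma}

\begin{proof}
Put $I(s):=\int_0^se^{\mu r}\,dr$. First,
$\|e^{F_1s}x(\theta)\|\le Re^{\mu s}=R+\mu R\,I(s)$. Second,
\[
e^{F_1s}x(\theta)=x(\theta+s)-\int_0^se^{F_1(s-r)}f_{\ge2}(x(\theta+r))\,dr,
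\]
which has norm at most $R+\kappa(R)I(s)$. Both bounds are positive, and their
minimum is $R+(\mu R-\delta)I(s)=a(s)$.
\end{proof}

\begin{lemma}[Coefficient majorants]\label{lem:coeff}
Use the gauge $c$. Let $\xi=x(\theta)$ and $0\le s\le T-\theta$. For every $m$,
\[
|u_m(s;\xi)|\le\hat Y_m(s),\quad \|\hat Y_m(s)\|\le Y_m(s),\quad
|J_m(s;\xi)|\le\hat Z_m(s),\quad \|\hat Z_m(s)\|\le Z_m(s).
\]
\end{lemma}

\begin{proof}
Adding a large multiple of the identity to $F_1$ and expanding the exponential
shows that $|e^{F_1s}|\le e^{\hat F_1s}$. Also $\|e^{\hat F_1s}\|\le e^{\mu s}$.
With Lemma~\ref{lem:linear}, this gives $|u_1|\le\hat a=\hat Y_1$ and
$\|\hat Y_1\|\le a=Y_1$. It also gives the last two inequalities for $m=0$.

Each coefficient of a product of series is a polynomial, with nonnegative
coefficients, in the coefficients of the factors. Comparing~\eqref{eq:uJ}
with~\eqref{eq:hat} therefore proves the first inequality by induction on $m$,
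and then the third.

If $\|\hat Y_j\|\le Y_j$ for $j<m$, the $i$-th entry of
$[\lambda^m]\hat f_{\ge2}(\hat Y)$ is at most
\[
\sum_\beta|c_{i\beta}|\,[\lambda^m]Y^{|\beta|}\le[\lambda^m]c(Y).
\]
Comparing~\eqref{eq:hat} with~\eqref{eq:Yint} proves the second inequality by
induction. Likewise, the $i$-th row sum of $[\lambda^m]\hat f'_{\ge2}(\hat Y)$ is
at most
\[
\sum_\beta|c_{i\beta}|\,|\beta|\,[\lambda^m]Y^{|\beta|-1}\le[\lambda^m]c'(Y).
\]
Since $Z(s)=e^{\mu s}+\int_0^se^{\mu(s-r)}c'(Y(r))Z(r)\,dr$, a last induction
proves the fourth.
\end{proof}

\begin{lemma}[Weighted majorant]\label{lem:weighted}
For either gauge, if $\Lambda>0$ and $\tau(\Lambda)>T$, then
\[
\Big\|\sum_{m\ge1}|u_m(s)|\Lambda^m\Big\|\le Y(s,\Lambda)\qquad(0\le s\le T).
\]
\end{lemma}

\begin{proof}
Let $V_\ell(s):=\|\sum_{m\le\ell}|u_m(s)|\Lambda^m\|$. By
Lemma~\ref{lem:linear}, $V_1\le\Lambda a$. The norm $\sum_m|g_m|\Lambda^m$ on
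scalar polynomials $\sum_mg_m\lambda^m$ is submultiplicative. The triangular
form of~\eqref{eq:uJ} and the gauge inequality therefore give
\[
V_{\ell+1}(s)\le\Lambda a(s)+\int_0^se^{\mu(s-r)}\kappa(V_\ell(r))\,dr.
\]
The function $W:=Y(\cdot,\Lambda)-\Lambda a$ solves
\begin{equation}\label{eq:W}
\dot W=\mu W+\kappa(\Lambda a+W),\qquad W(0)=0.
\end{equation}
So $W\ge0$, and $V_1\le Y(\cdot,\Lambda)$. As $\kappa$ increases on $[0,\infty)$,
induction and~\eqref{eq:Yint} give $V_\ell\le Y(\cdot,\Lambda)$ for all $\ell$.
\end{proof}

\subsection{General bound}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) In~\eqref{eq:identity}, apply Lemma~\ref{lem:coeff} with $\theta=t-s$. Since
$|f_k(x(t-s))|\le\hat f_k(R\one)$ and $\|\hat f_k(R\one)\|=c_kR^k$, we get
$\epsilon_D\le\hat E_D\le\|v\|_1E_D$.

We next prove $\hat E_D\le\BC_D$. This part does not involve the trajectory. Let
$\hat\phi$ be the flow of $\hat f$, and $\hat A$ its Carleman matrix of degree
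$D$. Replacing $\hat a(s)$ by $Re^{\hat F_1s}\one$ in~\eqref{eq:hat} can only
increase the coefficients. By~\eqref{eq:uJ} for $\hat f$, this replacement turns
$\hat Z(s)$ into $\hat\phi_s'(\lambda R\one)$. Write
$|v|^T\hat\phi_s(y)=\sum_\beta\chi_\beta(s)y^\beta$. By Lemma~\ref{lem:taylor},
the $\chi_\beta(s)$ with $|\beta|\le D$ are the entries of $|v|^Te^{\hat As}$.
They are nonnegative, because the off-diagonal entries of $\hat A$ are. Thus
\[
\hat E_D(t)\le\int_0^t\ \sum_{\beta,k:\ |\beta|\le D<|\beta|+k-1}
\chi_\beta(s)\,R^{|\beta|+k-1}\sum_i\beta_i\,\big(\hat f_k(\one)\big)_i\ ds.
\]
In this sum $|\beta|\ge D-h+1$, and the exponent of $R$ lies between $D+1$ and
$D+h$. Also $\sum_{k,i}\beta_i(\hat f_k(\one))_i\le DC$. Let $w$ be the indicator
vector of the retained monomials of degree at least $D-h+1$. Then
\[
\hat E_D(t)\le DCR^{D+1}R_+^{h-1}\int_0^t|v|^Te^{\hat As}w\,ds.
\]
Lemma~6 of~\cite{BC} states the following for the Carleman matrix $A$ of a field
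with parameters $p,\mu,C$ that vanishes at the origin. If $v$ is supported on
degree one and $w$ on degrees at least $D-h+1$, then
\[
|v^Te^{As}w|\le\|v\|_1\|w\|\,e^{\mu s}\sum_{j=k_D}^{D-1}P_jC^j\frac{\Theta(s)^j}{j!}.
\]
Apply it to $\hat A$ and $|v|$, and integrate using $e^{\mu s}\le\Theta'(s)$.
This gives $\hat E_D\le\BC_D$.

(b) The scalar field $\mu y+c(y)$ has parameters $p$, $\mu$ and $\sum_kc_k=C$.
For this field and $v=1$ we have $\hat E_D=E_D$. Apply the inequality just
proved.

(c) We may assume that the sum is finite. By~\eqref{eq:Yint}, $e^{-\mu s}Y_m(s)$
is nondecreasing in $s$ for $m\ge2$. Hence $\sum_m\sup_{s\le t}Y_m(s)<\infty$.
Lemmas~\ref{lem:coeff} and~\ref{lem:taylor} give $e_D(t)=\sum_{m>D}u_m(t)$ and
the claimed bound.
\end{proof}

\subsection{Geometric convergence}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
(a) Comparison in~\eqref{eq:W} shows that $Y(s,\Lambda)$ is positive and
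increasing in $\Lambda$. So $\tau$ is nonincreasing. By continuous dependence,
$\{\Lambda>0:\tau(\Lambda)>t\}$ is open and contains all small $\Lambda$. Hence
\begin{equation}\label{eq:interval}
\tau(\Lambda)>t\iff\Lambda\gamma(t)<1.
\end{equation}
Let $\Phi(y):=\mu y+\kappa(y)-\Lambda\delta$. The quotient $\Phi(y)/y$ increases
for $y>0$. If $\Phi(\Lambda R)\le0$, the solution stays in $(0,\Lambda R]$ and
$\tau(\Lambda)=\infty$. Otherwise
\begin{equation}\label{eq:tau}
\tau(\Lambda)=\int_{\Lambda R}^\infty\frac{dy}{\mu y+\kappa(y)-\Lambda\delta}<\infty,
\end{equation}
and $\tau$ is continuous at $\Lambda$. For $\Lambda=1$ we have
$\Phi(R)=\min(\mu R,\kappa(R))+\kappa(R)$, which is positive exactly when
$\mu R+\kappa(R)>0$. This proves the formula for $T^*$. If $t<T^*$, then
$\gamma(t)<1$ by~\eqref{eq:interval}. If $t>T^*$, continuity gives some
$\Lambda<1$ with $\tau(\Lambda)<t$, so $\gamma(t)\ge1/\Lambda>1$.

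(b) By~\eqref{eq:interval}, $\tau(\Lambda)>T$. Lemma~\ref{lem:weighted} shows
that $\|u_m(s)\|=O(\Lambda^{-m})$ uniformly on $[0,T]$. So
$e_D(t)=\sum_{m>D}u_m(t)$ by Lemma~\ref{lem:taylor}. Applying
Lemma~\ref{lem:weighted} again gives $\|e_D(t)\|\le\Lambda^{-D-1}Y(t,\Lambda)$.

(c) Put $y_0:=\Lambda R$ and $y_*:=\min(1,y_0)$. Let $Y^0$ solve~\eqref{eq:Y}
with $\delta$ replaced by $0$, so that $Y\le Y^0$. The function
$z(s):=e^{-\mu s}Y^0(s,\Lambda)$ increases strictly from $y_0$, and so
\begin{equation}\label{eq:z}
\dot z=C\max(e^{\mu s}z^2,e^{h\mu s}z^p)\le C\,\Theta'(s)\,y_*^{1-h}z^p.
\end{equation}
Integrating, we find that as long as $z$ exists,
\begin{equation}\label{eq:zint}
z(s)^{-h}\ge y_0^{-h}\big(1-\rho(s)\max(y_0,y_0^h)\big).
\end{equation}
The right side is positive on $[0,t]$ exactly when $\Lambda\gamma_{\BC}(t)<1$.
For all such $\Lambda$ we get $\tau(\Lambda)>t$. Hence
$\gamma(t)\le\gamma_{\BC}(t)$.

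For strictness take $\Lambda=1/\gamma_{\BC}(t)$. By~\eqref{eq:interval} it
suffices to show $\tau(\Lambda)>t$. By~\eqref{eq:zint}, $Y^0$ exists on $[0,t)$.
If $\delta>0$, then $\mu>0$, and the integral~\eqref{eq:tau} strictly exceeds the
blow-up time of $Y^0$. Now let $p\ge3$. If $\mu<0$, or if $\rho(t)>1$ and hence
$y_*<1$, then~\eqref{eq:z} is strict for all $s>0$. In these cases $z^{-h}$ stays
bounded away from zero on $[0,t)$, so again $\tau(\Lambda)>t$.
\end{proof}

\subsection{Extremal systems for a single degree}

For $k\ge2$ and $\eta=\pm1$, put $\sigma_k:=\eta CR^{k-1}$ and define the planar
field
\[
G_{k,\eta}(z):=\Big(\frac{\mu+\sigma_k}2z_1-\frac{\mu-\sigma_k}2z_2-\eta Cz_1^k\Big)
\begin{pmatrix}1\\-1\end{pmatrix}.
\]

\begin{lemma}[Planar fields]\label{lem:planar}
Let $\mu\ge CR^{k-1}$. Then $G_{k,\eta}$ has parameters $\mu$ and $C$, vanishes
at $(R,R)$, and conserves $z_1+z_2$. On the line $z_1+z_2=2\lambda R$ its first
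component is
\[
\mu z_1-\eta Cz_1^k-\lambda(\mu R-\eta CR^k).
\]
\end{lemma}

\begin{proof}
Both numbers $(\mu\pm\sigma_k)/2$ are nonnegative. In each row of the linear
part, one of them is the diagonal entry and the other is the modulus of the
off-diagonal entry. Their sum is $\mu$. The other claims follow by substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bounds are parts (a) and (c) of Theorem~\ref{thm:finite}. In each
example below the observable is the first coordinate.

(i) Take $f=G_{p,1}$ and $x_0=(R,R)^T$. The trajectory is constant, so the pair
is admissible on every interval. Here $\delta=\mu R-CR^p$. By
Lemma~\ref{lem:planar}, the first component $y(t,\lambda)$ of
$\phi_t(\lambda x_0)$ solves
\[
\dot y=\mu y-Cy^p-\lambda\delta,\qquad y(0)=\lambda R.
\]
Choose $\omega\in\mathbb C$ with $\omega^h=-1$. Substitution in~\eqref{eq:Y}
shows that $y(t,\lambda)=\omega Y(t,\lambda/\omega)$. Differentiating in time
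gives
\[
\ddot y=(\mu-pCy^h)\,\dot y=\big(\mu+c'(Y(t,\lambda/\omega))\big)\,\dot y,\qquad
\dot y(0)=CR^p(1-\lambda)S_p(\lambda).
\]
Therefore
\begin{equation}\label{eq:extremal}
\frac{\lambda R-y(t,\lambda)}{1-\lambda}=-CR^pS_p(\lambda)\int_0^tZ(s,\lambda/\omega)\,ds.
\end{equation}
By~\eqref{eq:Yint}, $Y$ contains only the powers $\lambda^{1+jh}$. So $Z$
contains only the powers $\lambda^{jh}$, and
$Z(s,\lambda/\omega)=\sum_j(-1)^jZ_{jh}(s)\lambda^{jh}$. Since
$S_p=\lambda+\dots+\lambda^h$, only $j=k_D$ contributes to the coefficient of
$\lambda^D$ in~\eqref{eq:extremal} and in~\eqref{eq:E}. By~\eqref{eq:identity},
the first entry of $e_D(t)$ is $(-1)^{k_D+1}E_D(t)$. This proves the equality.

For the rate, we show that $\sum_DE_D(t)\Lambda^D$ converges exactly when
$\tau(\Lambda)>t$. The first entry of $u_m$ has modulus $Y_m$. If
$\tau(\Lambda)>t$, Lemma~\ref{lem:weighted} bounds $\sum_mY_m(s)\Lambda^m$ on
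$[0,t]$, and convergence follows from~\eqref{eq:E}. Conversely, suppose the
series converges. For $m\ge2$ we have $u_m=e_{m-1}-e_m$, so
$Y_m(t)\le E_{m-1}(t)+E_m(t)$. As $e^{-\mu s}Y_m(s)$ is nondecreasing,
$\sum_mY_m(s)\Lambda^m$ converges uniformly on $[0,t]$. Its sum
solves~\eqref{eq:Yint}, so $\tau(\Lambda)>t$. Now~\eqref{eq:interval} and the
Cauchy--Hadamard formula give $\limsup_DE_D(t)^{1/D}=\gamma(t)$.

In the other two cases $\delta=0$, and direct integration gives
\[
Y=\lambda Re^{\mu t}(1-q\lambda^h)^{-1/h},\qquad
Z=e^{\mu t}(1-q\lambda^h)^{-1-1/h},\qquad \gamma(t)=q(t)^{1/h}.
\]

(ii) Take $\dot x=\mu x+Cx^p$ and $x_0=R$. The solution stays in $(0,R]$, and
$u_m=Y_m$. Since $q(t)<1$, the series converges to $x(t)$ at $\lambda=1$. So the
error is the stated tail. Its rate is $q^{1/h}$, because $b_j^{1/j}\to1$.

(iii) Take $\dot x=\mu x-Cx^p$ and $x_0=R$. The solution stays in $(0,R]$, and
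$\phi_t(\lambda R)=\lambda Re^{\mu t}(1+q\lambda^h)^{-1/h}$. Let $\nu$ be the
beta distribution with parameters $(1/h,1-1/h)$, or the unit mass at $1$ if
$h=1$. Its moments are the $b_j$. Thus $(1+q)^{-1/h}=\int(1+qr)^{-1}d\nu(r)$ for
small $q$, and by analyticity for all $q\ge0$. With $k=k_D$, it follows that
\[
\epsilon_D(t)=Re^{\mu t}\int_{[0,1]}\frac{(qr)^{k+1}}{1+qr}\,d\nu(r),
\qquad\text{so}\qquad
\frac1{1+q}\le\frac{\epsilon_D(t)}{Re^{\mu t}b_{k+1}q^{k+1}}\le1.
\]
In particular the rate is $q^{1/h}$. On the other hand,
$[z^k](1-z)^{-1-1/h}=h(k+1)b_{k+1}$, which gives
\[
E_D(t)=Rb_{k+1}\int_0^te^{(1-h)\mu s}\,\frac d{ds}q(s)^{k+1}\,ds
\le Rb_{k+1}q(t)^{k+1}\max(1,e^{(1-h)\mu t}).
\]
Hence $E_D(t)\le K(t)\epsilon_D(t)$.
\end{proof}

\subsection{The optimal horizon for mixed degrees}

\begin{lemma}[Blow-up along a chain]\label{lem:chain}
Let $0<y^\circ<1$, and let $\Phi_2,\Phi_p$ be polynomials. Assume that $\Phi_2>0$
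on $[y^\circ,1]$, that $\Phi_p>0$ on $[1,\infty)$, and that $\Phi_p$ has degree
at least two and is convex on $[0,\infty)$. Put
\[
t_1:=\int_{y^\circ}^1\frac{dy}{\Phi_2(y)},\qquad t_2:=\int_1^\infty\frac{dy}{\Phi_p(y)}.
\]
Let $T>t_1+t_2$, and assume that the solution of
\begin{equation}\label{eq:sub}
\dot\zeta=\min(0,\Phi_2(\zeta),\Phi_p(\zeta)),\qquad\zeta(0)=y^\circ
\end{equation}
is positive on $[0,T]$. Then there are $L\ge1$ and $N>0$ such that the solution
of
\begin{equation}\label{eq:chain}
\dot y_0=\Phi_2(y_0),\qquad \dot y_j=N(y_{j-1}-y_j)+\Phi_p(y_j)\quad(1\le j\le L),
\end{equation}
with all $y_j(0)=y^\circ$, does not exist on all of $[0,T]$.
\end{lemma}

\begin{proof}
Take $N=L/(T-t_1)$, and suppose that the solution exists on $[0,T]$ for every
$L$. The system is cooperative and $\zeta\one$ is a subsolution. By the
comparison principle for cooperative systems, $y_j\ge\zeta>0$. The function
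$y_0$ is independent of $L$ and bounded on $[0,T]$.

Let $\Pi_s$ be a Poisson variable with mean $N(T-s)$. Put
$\pi_j(s):=\Pr(\Pi_s=L-j)$ for $1\le j\le L$, and $\pi_0(s):=\Pr(\Pi_s\ge L)$.
These weights sum to one. With $\pi_{L+1}:=0$, they satisfy
\[
\dot\pi_0=-N\pi_1,\qquad\dot\pi_j=N(\pi_j-\pi_{j+1})\quad(1\le j\le L).
\]
When we differentiate $\bar y_L:=\sum_j\pi_jy_j$, all terms containing $N$
cancel. Jensen's inequality then gives
\[
\frac{d}{ds}\bar y_L=\pi_0\Phi_2(y_0)+\sum_{j=1}^L\pi_j\Phi_p(y_j)\ge\Phi_p(\bar y_L)+r_L,
\qquad r_L:=\pi_0\cdot(\Phi_2-\Phi_p)(y_0).
\]
We have $|r_L|\le H$ for a constant $H$ independent of $L$. By Chebyshev's
inequality, as $L\to\infty$, $\pi_0(s)$ tends to $1$ for $s<t_1$ and to $0$ for
$s>t_1$. Thus $r_L\to r$ in $L^1[0,T]$, where $r=(\Phi_2-\Phi_p)(y_0)$ before
$t_1$ and $r=0$ afterwards.

The solution of $\dot w=\Phi_p(w)+r$, $w(0)=y^\circ$, equals $y_0$ up to $t_1$.
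It has the value $1$ there, and tends to infinity at time $t_1+t_2$. Choose $M$
so large that $\Phi_p>H$ on $[M,\infty)$ and
\[
\int_M^\infty\frac{dy}{\Phi_p(y)-H}<T-t_1-t_2.
\]
Choose $s_1<t_1+t_2$ with $w(s_1)>M$. By Gronwall's inequality, for large $L$ the
solution of $\dot w_L=\Phi_p(w_L)+r_L$, $w_L(0)=y^\circ$, exists on $[0,s_1]$ and
satisfies $w_L(s_1)>M$. Scalar comparison gives $\bar y_L(s_1)>M$. The inequality
$\frac d{ds}\bar y_L\ge\Phi_p(\bar y_L)-H$ now forces $\bar y_L$ to blow up
before $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Theorem~\ref{thm:geom} gives $\Topt\ge T^*$. For the upper bounds we may assume
$T^*<\infty$.

If $p=2$ or $R\ge1$, then $\bar c(y)=Cy^p$ for $y\ge R$. So $T^*$ is also the
horizon for the gauge $Cy^p$. For $T>T^*$, the error of the pair in
Theorem~\ref{thm:exact} has rate $\gamma(T)>1$ at time $T$. Thus $\Topt=T^*$.

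Now let $R<1$ and $p\ge3$. Finiteness of $T^*$ means $\mu+CR>0$. For
$k\in\{2,p\}$ define a field $g_k$ and a number $\delta_k$ as follows.
\begin{itemize}
\item \emph{Case A: $\mu\le(-1)^pCR^h$.} Let $g_k(z):=\mu z-C(-z)^k$ on $\R$, and
$\delta_k:=0$.
\item \emph{Case B: $\mu\ge CR$.} Let $g_k:=G_{k,(-1)^k}$ on $\R^2$, and
$\delta_k:=\mu R-(-1)^kCR^k$.
\end{itemize}
In both cases $\delta_2=\delta$. Consider the system
\begin{equation}\label{eq:cells}
\dot z^{(0)}=g_2(z^{(0)}),\qquad
\dot z^{(j)}=N(z^{(j-1)}-z^{(j)})+g_p(z^{(j)})\quad(1\le j\le L),
\end{equation}
with $x_0=R\one$. In each affected row, the coupling adds $-N$ on the diagonal
and one new off-diagonal entry $N$. So the parameters of the system are
$p,\mu,C$. In Case~A we have $g_k(0)=0$ and $g_k(R)\le0$ for both $k$, so
$[0,R]^{L+1}$ is forward invariant. In Case~B, $x_0$ is an equilibrium. Hence the
pair is admissible on every interval.

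Start~\eqref{eq:cells} at $-\Lambda x_0$ instead, with $0<\Lambda\le1$. Let $y_j$
be minus the first coordinate of $z^{(j)}$. In Case~B the two coordinates of each
$z^{(j)}$ keep the sum $-2\Lambda R$, so Lemma~\ref{lem:planar} applies. In both
cases the $y_j$ solve~\eqref{eq:chain} with
\[
y^\circ=\Lambda R,\qquad\Phi_k(y)=\mu y+Cy^k-\Lambda\delta_k.
\]
Let $T_1$ be the value of $t_1+t_2$ at $\Lambda=1$, and fix $T>T_1$. At
$\Lambda=1$ the hypotheses of Lemma~\ref{lem:chain} hold. In Case~A, positivity
of the $\Phi_k$ on the required intervals follows from $\mu+CR>0$, and $\zeta>0$
because $\Phi_k(0)=0$. In Case~B, the $\Phi_k$ increase strictly on $[0,\infty)$
and $\Phi_k(R)=(1+(-1)^k)CR^k\ge0$, which gives positivity and $\zeta\equiv R$.
By continuity, the hypotheses also hold for some $\Lambda<1$. For this $\Lambda$
and suitable $L,N$, the solution from $-\Lambda x_0$ does not exist on $[0,T]$.

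Suppose that $\sup_{t\le T}\|e_D(t)\|$ were bounded in $D$ for this pair. Then
the $u_m=e_{m-1}-e_m$, $m\ge2$, would be uniformly bounded on $[0,T]$. As
$\Lambda<1$, Lemma~\ref{lem:taylor} would give a solution from $-\Lambda x_0$ on
$[0,T]$, a contradiction. Therefore $\Topt\le T_1$.

In Case~A, $T_1=T^*$ by~\eqref{eq:Tstar}, which completes (i). In Case~B, the
integrals defining $T_1$ and $T^*$ agree on $[R,1]$. Hence
\begin{align*}
T_1-T^*&=\int_1^\infty\Big(\frac1{\mu(y-R)+Cy^p+(-1)^pCR^p}-\frac1{\mu(y-R)+Cy^p+CR^2}\Big)dy\\
&\le\int_1^\infty\frac{2CR^2}{C^2(1-R^p)y^{2p}}\,dy=\frac{2R^2}{(2p-1)(1-R^p)C}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
On $[0,1]$ we have $\kappa(y)=Cy^\ell$, where $\ell=2$ for $\bar c$ and $\ell=p$
for a single degree. For small $R$ we have $\delta>0$, so
\[
T^*=\int_0^\infty\frac{dw}{\mu w+\kappa(R+w)+\kappa(R)}.
\]
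The range $w\ge1/2$ contributes $O(1)$. Put $H:=2^\ell C$. For $w,R\le1/2$, the
denominator lies between $\mu w+CR^\ell$ and $(\mu w+HR^\ell)(1+Hw/\mu)$. So the
integrand lies between
\[
\frac1{\mu w+HR^\ell}-\frac H{\mu^2}\qquad\text{and}\qquad\frac1{\mu w+CR^\ell}.
\]
Integrating gives $T^*=\frac\ell\mu\log\frac1R+O(1)$. Optimality follows from
Theorem~\ref{thm:horizon}(ii) for mixed degrees, and from
Theorems~\ref{thm:geom} and~\ref{thm:exact} for a single degree.

For $R<1$, the equation $\gamma_{\BC}=1$ reads $R\rho=1$. So
$T_{\BC}=\frac1{h\mu}\log(1+\frac\mu{CR})$, and the ratio tends to $2h$. Finally,
the classical majorant blows up at time $\int_R^\infty dy/(\mu y+\kappa(y))$. Its
integrand differs from $1/(\mu y)$ by a bounded function on $(0,1]$, which gives
the last claim.
\end{proof}

\section{Conclusion and Further Work}\label{sec:concl}

An a priori bound on a trajectory also limits its linear response. Including
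this fact adds one constant term to the majorant equation. For $\mu>0$ and
$R\to0$, that term multiplies the classical horizon by $2$ for mixed degrees and
by $p$ for a single degree, and neither factor can be increased.

Some cases remain open. For a single degree and $|\mu|<CR^{p-1}$, we know the
worst-case error only up to the factor $K(t)$. For mixed degrees our lower bounds
concern the horizon, and not the error at a fixed $D$. They leave an $O(R^2)$ gap
when $R<1$ and $\mu\ge CR$, and they do not settle the range $p\ge3$, $R<1$,
$(-1)^pCR^{p-1}<\mu<CR$. It would also be useful to treat fields with $f(0)\ne0$,
for which Lemma~\ref{lem:taylor} no longer applies.

\end{document}
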